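\documentclass[aps,prb,amsmath,amssymb,amsfonts]{revtex4}

\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\tr{\mathop{\rm tr}\nolimits}
\def\Re{\mathop{\rm Re}}
\def\Im{\mathop{\rm Im}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Poisson law at the end of a disordered wire\\
and the exact localization length of Gaussian band matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider two lattice models of a quasi-one-dimensional wire, Gaussian band matrices and Wegner's orbital chain, with equal variances of all nonzero off-diagonal entries. For any width $W$ and each Wigner--Dyson class $\beta=1,2,4$, we prove that the levels of the half-infinite wire, together with their couplings to the removed half, form a Poisson process. Its intensity is expressed through an integral over a single $W\times W$ matrix. The same integral gives the density of states and, at almost every energy, the localization length defined by the smallest Lyapunov exponent. For band matrices, this length averaged over the spectrum is exactly $\beta W(W+1)/2$. As $W\to\infty$, its product with the density of states approaches the sigma-model value, including the numerical constant. The proofs use a symmetry which rescales the boundary amplitude of each eigenstate.
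\end{abstract}

\maketitle

\section{Introduction}

\subsection{Quasi-one-dimensional localization}

Most quantitative predictions for thick disordered wires come from the one-dimensional supersymmetric sigma-model \cite{EL}. Its standard microscopic realizations are Wegner's orbital model \cite{Wegner} and random band matrices \cite{CMI}. For a band of width $W$, it predicts a localization length proportional to $\beta W^2$, with a parabolic dependence on energy \cite{FM}.

Local correlations in the sigma-model are determined by the ground state $\Psi_0$ of its transfer matrix. This state was found in Ref.~\onlinecite{SO} for the unitary class, and in Ref.~\onlinecite{KO} for all three classes. Ivanov and Skvortsov \cite{IS} noticed that the unitary ground state is a total derivative,
\be
 \Psi_0\propto\left(\frac{\partial}{\partial\lambda_B}-\frac{\partial}{\partial\lambda_F}\right)
 p_BK_1(p_B)\,p_FI_1(p_F),
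 \qquad p_{B,F}=\sqrt{8\Omega(1+\lambda_{B,F})},
\label{Psi0}
\ee
where $\Omega$ is proportional to $-i\omega$ and $\omega$ is the energy difference. They asked what structure lies behind this formula.

Our starting point is a consequence of Eq.~(\ref{Psi0}). At a closed end of the wire, the connected two-energy correlator of the local density of states is the real part of an integral of $\Psi_0$. The integral reduces to boundary terms, and its real part vanishes at every $\omega\ne0$ (Appendix~\ref{A:sigma}). We show that this cancellation is the second moment of an exact law, which holds in the microscopic models at finite $W$. That law also fixes the localization length.

Rigorous work on band matrices has established the exponent in $W^2$. A series of localization bounds \cite{Schenker,PSSS} led to Drogin's upper bound of order $W^2$ \cite{Drogin}. Delocalization below this scale was proved by Yau and Yin \cite{YY} and by Erd\H{o}s and Riabov \cite{ER}; see Ref.~\onlinecite{GR} for the crossover. Exact solutions have recently been found for a different model, the continuous multichannel Schr\"odinger equation with white noise \cite{FLD,Grabsch,Fyodorov}. They use the diffusion of a Riccati matrix, and they give the density of states and, in the unitary class, the Lyapunov spectrum.

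For $W=1$, our models are high-temperature limits of the Dumitriu--Edelman matrices \cite{DE}. In that case the mean spectral measure \cite{DS} and the density of states \cite{Spohn} are known, and the normalized spectral measure is known to be a Dirichlet process \cite{NTT}. These results rest on the Coulomb-gas form of the eigenvalue density, which is not available for $W>1$. We are not aware of earlier exact formulas of this kind for the lattice models with $W>1$.

\subsection{Models and results}

Let $\mathbb F=\mathbb R,\mathbb C,\mathbb H$ for $\beta=1,2,4$. A standard Gaussian element $h\in\mathbb F$ has density proportional to $e^{-|h|^2}$. For $\beta=4$, traces are understood as their real parts, determinants of Hermitian matrices are Moore determinants, and a Kramers doublet counts as one level.

Let $H$ be a Hermitian matrix on $\mathbb Z$ whose entries are independent up to symmetry. The diagonal entries are real normal variables of mean zero and variance one. The nonzero off-diagonal entries are standard Gaussian. In the {\em band matrix}, $H_{jl}\ne0$ for $|j-l|\le W$. In the {\em orbital chain}, the sites are grouped into consecutive blocks of size $W$, and $H_{jl}\ne0$ if $j$ and $l$ belong to the same or to neighboring blocks.

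Both models are block tridiagonal:
\be
 H_{nn}=A_n,\qquad H_{n+1,n}=B_n,\qquad H_{n,n+1}=B_n^\dagger .
\label{blocks}
\ee
We treat them as members of one family, in which all the blocks $A_n$, $B_n$ are independent and
\begin{itemize}
\item $A_n$ is Hermitian, with density proportional to $e^{-\tr A^2/2}$;
\item $B_n$ is upper triangular with independent entries. They are standard Gaussian above the diagonal and positive on it, and $(B_n)_{ii}^2$ has the gamma density $t^{\alpha_i-1}e^{-t}/\Gamma(\alpha_i)$.
\end{itemize}
The parameters $\alpha_1,\dots,\alpha_W>0$ are arbitrary. On any half-line $n\ge n_0$, successive unitary rotations of the blocks bring the two models to this form, without changing any quantity studied below. The parameters, and the number
\be
 \theta=\av{\tr B_0^\dagger B_0}=\sum_i\alpha_i+\frac{\beta W(W-1)}4 ,
\ee
are then
\be
\begin{array}{lll}
 \text{band matrix:}\quad & \alpha_i=\beta/2, & \theta=\beta W(W+1)/4,\\[2pt]
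 \text{orbital chain:}\quad & \alpha_i=\beta(W-i+1)/2,\qquad & \theta=\beta W^2/2 .
\end{array}
\ee

Let $H_+$ be the restriction of $H$ to the blocks $n\ge1$. Almost surely, $H$ and its half-line restrictions are essentially self-adjoint on finitely supported vectors, by Carleman's criterion \cite{Berezanskii}. We define the local density of states at the cut as the random measure $\nu$ given by
\be
 \int\varphi\,d\nu=\tr\left[B_0^\dagger\,\varphi(H_+)_{11}B_0\right].
\label{nu}
\ee
A normalized eigenvector $\psi$ of $H_+$ contributes the weight $\|B_0^\dagger\psi(1)\|^2$, which is its squared coupling to the removed half of the wire. We call $w=\nu(\{E\})$ the {\em width} of the level $E$.

The answers are expressed through the entire function
\be
 Z(z)=\av{\exp\left[(1+iz)\tr S-\tfrac12\tr S^2\right]},\qquad S=B_0B_0^\dagger ,
\label{Z}
\ee
where the average is over the single block $B_0$.

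\begin{theorem}
\label{T:Poisson}
For any $W$, $\beta$ and $\alpha_i>0$, the function $Z$ has no zeros with $\Im z\ge0$. The spectrum of $H_+$ is almost surely pure point, and the pairs $(E,w)$ form a Poisson process on $\mathbb R\times(0,\infty)$ with intensity
\be
 \sigma(E)\,dE\;\frac{e^{-w}}{w}\,dw,
 \qquad
 \sigma(E)=\frac1\pi\Im\frac{Z'(E)}{Z(E)} .
\label{intensity}
\ee
\end{theorem}

Thus $\nu$ is a gamma process. Its values on disjoint energy intervals are independent, however close the intervals and however thick the wire.

Next, let $\rho$ be the density of states per block, $\int\varphi\,d\rho=\av{\tr\varphi(H)_{00}}$. Let $\gamma(E)\ge0$ be the $W$-th largest Lyapunov exponent of the $2W\times2W$ transfer matrices from block to block. The localization length, measured in lattice sites, is $\ell(E)=W/\gamma(E)$. We write $\partial_s$ for the derivative at $s=0$ under the common shift $\alpha_i\to\alpha_i+s$. Up to normalization, this shift inserts $(\det S)^s$ into Eq.~(\ref{Z}).

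\begin{theorem}
\label{T:length}
For any $W$, $\beta$ and $\alpha_i>0$, the measure $\rho$ has the real-analytic density $\rho(E)=\partial_s\sigma(E)$. For almost every $E$,
\be
 \gamma(E)=\frac{\rho(E)}{2\sigma(E)}=\frac12\,\partial_s\log\sigma(E).
\label{gamma}
\ee
In particular, the localization length averaged over all states is
\be
 \frac1W\int\ell(E)\rho(E)\,dE=2\theta .
\label{sumrule}
\ee
This equals $\beta W(W+1)/2$ for the band matrix and $\beta W^2$ for the orbital chain.
\end{theorem}

For large $W$, put $R^2=4\beta W$ for the band matrix and $R^2=6\beta W$ for the orbital chain, and define
\be
 \rho_0(E)=\frac{2W}{\pi R}\left(1-\frac{E^2}{R^2}\right)_+^{1/2},
 \qquad
 \ell_0(E)=\frac{8\theta}{3}\left(1-\frac{E^2}{R^2}\right)_+ .
\label{l0}
\ee

\begin{theorem}
\label{T:thick}
For the band matrix and the orbital chain, as $W\to\infty$,
\be
 \mathop{\rm ess\,sup}_{E}\;
 \frac{|\ell(E)\rho(E)-\ell_0(E)\rho_0(E)|}{\ell_0(0)\rho_0(0)}\to0 .
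\ee
Consequently, for fixed $-1\le a<b\le1$, the mean of $\ell$ over $[aR,bR]$ with weight $\rho$ is asymptotic to the mean of $\ell_0$ with weight $\rho_0$.
\end{theorem}

For the band matrix, $\ell_0\simeq\frac23\beta W^2(1-E^2/R^2)$, which is the sigma-model prediction (Appendix~\ref{A:sigma}).

The symmetry behind these results is derived in Sec.~\ref{S:symmetry}. Theorems~\ref{T:Poisson}, \ref{T:length} and \ref{T:thick} are proved in Secs.~\ref{S:Poisson}, \ref{S:length} and \ref{S:thick}. In Sec.~\ref{S:classes} we extend the gamma law to the classes C and B/D.

\section{Finite wire: rescaling of the boundary amplitudes}
\label{S:symmetry}

The transformation we use keeps all energy levels fixed and rescales their widths. It is the Toda, or QR, flow in spectral variables \cite{Toda}. The gamma process is known to be quasi-invariant under such rescalings \cite{TVY}. We argue in the opposite direction, from the symmetry of the ensemble to the law of $\nu$.

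\subsection{Lanczos coordinates}

Fix the number of blocks $n$ and put $M=nW$. Let $J$ be a Hermitian $M\times M$ matrix and $V$ an $M\times W$ matrix such that
\be
 {\cal K}=(V,JV,\dots,J^{n-1}V)
\ee
is invertible. The Gram--Schmidt procedure applied to the columns of $\cal K$ produces the Lanczos basis. In this basis $\cal K$ is upper triangular, $V$ has a single nonzero block $B_0$ at the top, and $J$ has the form (\ref{blocks}) on the blocks $1,\dots,n$. All the $B_m$ are upper triangular with positive diagonals. Matrix elements below always refer to this basis.

Let $\Delta_j$ be the $j$-th leading principal minor of ${\cal K}^\dagger{\cal K}$, with $\Delta_0=1$. The diagonal blocks of $\cal K$ are the products $B_m\cdots B_0$. Hence
\be
 \frac{\Delta_{mW+i}}{\Delta_{mW+i-1}}=\prod_{l=0}^m(B_l)_{ii}^2,
 \qquad
 \Delta_M=\prod_{m=0}^{n-1}\prod_{i=1}^W(B_m)_{ii}^{2(n-m)} .
\label{minors}
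\ee
Define
\be
 h(J,V)=\prod_{i=1}^W\left(\frac{\Delta_{M-W+i}}{\Delta_{M-W+i-1}}\right)^{q_i},
 \qquad q_i=\alpha_i+\frac{\beta(i-1)}2 .
\ee

\begin{lemma}
\label{L:measure}
The joint law of $B_0,A_1,B_1,\dots,B_{n-1},A_n$ is the law of the Lanczos coefficients of a pair $(J,V)$ distributed as
\be
 {\rm const}\times e^{-\tr J^2/2-\tr V^\dagger V}\;h(J,V)\;\frac{dJ\,dV}{\Delta_M^{\beta W/2}} .
\label{measure}
\ee
\end{lemma}

\noindent{\it Proof.} First take the purely Gaussian weight $e^{-\tr J^2/2-\tr V^\dagger V}$ and apply the block Householder reduction \cite{DE,BV,RV}. A rotation depending only on $V$ makes $V$ triangular. The resulting $B_0$ has independent entries, standard Gaussian above the diagonal, and $(B_0)_{ii}^2$ is gamma distributed with parameter $\beta(M-i+1)/2$.

The rotated $J$ is still Gaussian and independent of $V$. Its block column below $A_1$ and its lower right corner form a Gaussian pair of the same kind, of size $M-W$. Iterating, we obtain the ensemble of Sec.~I with $\alpha_i$ replaced, in the block $B_m$, by
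\[
 \alpha_{m,i}=\frac{\beta W}2(n-m)-\frac{\beta(i-1)}2 .
\]
The density of our ensemble with respect to this one is proportional to $\prod_{m,i}(B_m)_{ii}^{2(\alpha_i-\alpha_{m,i})}$. By Eq.~(\ref{minors}), this product equals $h\,\Delta_M^{-\beta W/2}$. \hfill$\square$

\subsection{Ward identities}

Let $X>0$ be a measurable function of $J$ which commutes with $J$. The map $V\to X^{1/2}V$ sends $\cal K$ to $X^{1/2}\cal K$. Since $\cal K$ is triangular, $\Delta_j$ is multiplied by the $j$-th leading principal minor of $X$. In particular, $\Delta_M$ is multiplied by $\det X$. The Jacobian of the map is $(\det X)^{\beta W/2}$, so {\em the measure $dV/\Delta_M^{\beta W/2}$ is invariant}. For any nonnegative or integrable $G$ we therefore have
\be
 \av{G(J,X^{1/2}V)\,e^{-\tr V^\dagger(X-1)V}}=\av{G(J,V)\,{\cal R}(X)},
 \qquad {\cal R}(X)=\frac{h(J,X^{-1/2}V)}{h(J,V)} .
\label{finite}
\ee

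By Jacobi's identity, a leading principal minor of $X^{-1}$ is the complementary minor of $X$ divided by $\det X$. It follows that
\be
 {\cal R}(X)=\prod_{i=1}^W\left(d_{i+1}/d_i\right)^{q_i},
\label{calR}
\ee
where $d_i$ is the minor of the block $X_{nn}$ with rows and columns $i,\dots,W$, and $d_{W+1}=1$. Thus ${\cal R}$ depends only on the {\em last} diagonal block of $X$, while the exponential in Eq.~(\ref{finite}) involves only the first one. Also, $c\le X\le C$ implies $C^{-\theta}\le{\cal R}(X)\le c^{-\theta}$, because $\sum_iq_i=\theta$.

For the infinitesimal version, replace $X$ by $e^{tX}$, where $X$ is now Hermitian, bounded by a constant, and commutes with $J$. Suppose that $G\in L^2$, and that $t^{-1}[G(J,e^{tX/2}V)-G(J,V)]$ is dominated by an $L^2$ variable and tends to $\delta G$ as $t\to0$. Since $e^{\varepsilon\tr V^\dagger V}$ is integrable for $\varepsilon<1$, we may differentiate Eq.~(\ref{finite}) at $t=0$:
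\be
 \av{\delta G}=\av{G\left[\tr V^\dagger XV-\sum_iq_i\,(X_{nn})_{ii}\right]} .
\label{Ward}
\ee

\section{Half-infinite wire: Poisson law for levels and widths}
\label{S:Poisson}

\subsection{Multiplicativity of the Laplace functional}

Let $f$ and $g$ be continuous functions bounded above and below by positive constants. Define
\be
 {\cal L}(f)=\av{e^{-\int(f-1)\,d\nu}} .
\ee
Define ${\cal L}_n$ in the same way from the measure $\nu_n$ given by $\int\varphi\,d\nu_n=\tr V^\dagger\varphi(J)V$. Both $\nu$ and $\nu_n$ have total mass $\tr S$, which is gamma distributed with parameter $\theta$. So the exponentials are dominated by the integrable variable $e^{(1-\inf f)\tr S}$.

Apply Eq.~(\ref{finite}) with $X=f(J)$ and $G=e^{-\int(g-1)d\nu_n}$. This gives
\be
 {\cal L}_n(fg)=\av{e^{-\int(g-1)\,d\nu_n}\;{\cal R}\big(f(J)\big)},
 \qquad {\cal L}_n(f)=\av{{\cal R}\big(f(J)\big)} ,
\label{Lfg}
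\ee
the second identity being the case $g=1$.

Truncations of a half-line operator converge to it in the strong resolvent sense. This applies at both ends of $J$, since the blocks are identically distributed. Hence setting the middle block $B_{\lfloor n/2\rfloor}$ to zero changes $g(J)_{11}$ and $f(J)_{nn}$ by amounts which tend to zero in probability. After this cut, the two factors in Eq.~(\ref{Lfg}) are independent. By dominated convergence,
\be
 {\cal L}(fg)={\cal L}(f)\,{\cal L}(g).
\ee

The functional $\varphi\mapsto-\log{\cal L}(e^\varphi)$ on bounded continuous functions is therefore additive. It is also positive, hence linear, and it tends to zero when $\varphi\downarrow0$. By the Daniell--Stone theorem, it is integration against a finite measure $\sigma$. Thus, for bounded continuous $\varphi\ge0$,
\be
 \av{e^{-\int\varphi\,d\nu}}=\exp\left[-\int\log(1+\varphi)\,d\sigma\right]
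 =\exp\left[-\int d\sigma(E)\int_0^\infty\big(1-e^{-w\varphi(E)}\big)\frac{e^{-w}}w\,dw\right].
\label{Laplace}
\ee
The first order in $\varphi$ shows that $\sigma=\av\nu$, of total mass $\theta$.

By Campbell's theorem \cite{Kingman}, $\nu$ has the law of $\sum_kw_k\delta_{E_k}$, where the pairs $(E_k,w_k)$ form a Poisson process with intensity $d\sigma\,e^{-w}dw/w$. All the $B_m$ are invertible, so the first block is cyclic for $H_+$, and $\nu$ has the same null sets as the spectral resolution of $H_+$. The spectrum is therefore pure point.

\subsection{The intensity}

An expansion over paths, together with H\"older's inequality, bounds the $k$-th moments of $\sigma$ and $\rho$ by $C^{k+1}\sqrt{k!}$. Here $C$ depends on $W$ and is locally uniform in the $\alpha_i$. Hence these measures have all exponential moments, and Campbell's formula also applies to $\varphi(E)=iE/y$ with $y>0$.

We recover $\sigma$ from the law of the first moment of $\nu$, as in the Markov--Krein identity for Dirichlet processes \cite{CR}. This moment is $\tr A_1S$, which for given $S$ is Gaussian with variance $\tr S^2$. Therefore
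\be
 \av{e^{-\tr S^2/2y^2}}=\exp\left[-\int\log(1+iE/y)\,d\sigma(E)\right].
\ee
The substitution $B_0\to y^{-1/2}B_0$ in Eq.~(\ref{Z}) shows that the left-hand side equals $y^\theta Z(iy)$. By analytic continuation, for $\Im z>0$,
\be
 Z(z)=\exp\left[-\int\log\big(i(E-z)\big)\,d\sigma(E)\right],
 \qquad
 \frac{Z'(z)}{Z(z)}=\int\frac{d\sigma(E)}{E-z} .
\label{Stieltjes}
\ee

So $Z\ne0$ in the upper half-plane. A real zero would make $\Im Z'/Z$ negative just above it, which contradicts Eq.~(\ref{Stieltjes}). Hence $Z'/Z$ is analytic near the real axis, and $\sigma$ has the real-analytic density (\ref{intensity}). Since $\sigma$ has no atoms, the energies $E_k$ of the Poisson process are distinct, and the $w_k$ are the widths of the levels. This proves Theorem~\ref{T:Poisson}.

As an example, take the orbital chain with $\beta=2$. The eigenvalues $x_i>0$ of $S$ have the weight $\prod_{i<j}(x_i-x_j)^2\prod_ie^{-x_i}$. Completing the square gives $Z(z)\propto e^{-Wz^2/2}F_W(iz)$, where $F_W$ is the analytically continued distribution function of the largest eigenvalue of the GUE block $A_1$. Thus
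\be
 \sigma(E)=\frac1\pi\Re\frac{F_W'(iE)}{F_W(iE)} .
\ee

\section{Infinite wire: density of states and localization length}
\label{S:length}

Theorem~\ref{T:length} follows from suitable choices of $G$ in the Ward identity (\ref{Ward}). In this section $W$ is fixed, and constants may depend on it.

\subsection{Two local identities}

Let $\varphi$ be a real polynomial of degree $d$. Choose $m\ge d+2$ and $n\ge m+d+2$, and take $X=\varphi(J)$. We use the two observables
\be
 G_1=\sum_{l=0}^{m-1}\log\det B_l^\dagger B_l=\log\frac{\Delta_{mW}}{\Delta_{(m-1)W}},
 \qquad
 G_2=\sum_{l=1}^m\tr A_l .
\ee
The transformation rule for the minors gives $\delta G_1=\tr X_{mm}$. Next, $G_2=\tr PJ$, where $P$ projects onto the first $m$ blocks. The flow multiplies the range of $P$ by $e^{tX/2}$, so $G_2$ becomes $\tr[(Pe^{tX}P)^{-1}Pe^{tX}JP]$. Hence
\[
 \delta G_2=\tr PX(1-P)JP=\tr X_{m,m+1}B_m .
\]
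The difference quotients are bounded by $C\|X\|(1+\|J\|)$. Equation (\ref{Ward}) therefore holds for bounded truncations of $\varphi$, and by dominated convergence for $\varphi$ itself.

The block $X_{nn}$ is independent of $G_1$ and $G_2$. The bracket in Eq.~(\ref{Ward}) has mean zero, as the case $G=1$ shows. So $\av{\delta G_{1,2}}$ is the covariance of $G_{1,2}$ with $\int\varphi\,d\nu_n=\int\varphi\,d\nu$.

For $G_1$, this covariance is the response to the shift $\alpha_i\to\alpha_i+s$. For $G_2$, Gaussian integration by parts turns it into the response to a shift of all $A_l$ by a multiple of the identity. We obtain
\be
 \int\varphi\,d\rho=\partial_s\int\varphi\,d\sigma,
 \qquad\qquad
 \av{\tr\varphi(H)_{01}B_0}=\int\varphi'\,d\sigma .
\label{local}
\ee
The second identity will be used in Sec.~\ref{S:thick}.

The first identity holds for all values of the parameters, and the measures are determined by their moments. With a subscript denoting the shift, we conclude that $\sigma_s-\sigma=\int_0^s\rho_{s'}\,ds'$ and that $\rho_s$ is weakly continuous in $s$. The Stieltjes transform of $\rho$ is therefore $\partial_s(Z'/Z)$. The function $Z$ is jointly analytic in $z$ and $s$ and has no real zeros. Hence $\rho(E)=\partial_s\sigma(E)$, and this density is real analytic.

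\subsection{Counting levels by the logarithms of their widths}

Let $E_k$ be the eigenvalues of $J$ in increasing order; they are almost surely simple by Lemma~\ref{L:measure}. For the normalized eigenvectors $\psi_k$, put
\be
 w_k=\|V^\dagger\psi_k\|^2,\qquad c_k=\|\psi_k(n)\|^2,\qquad
 u_k=\sum_iq_i|\psi_k(n)_i|^2 .
\ee
These numbers are positive, because an eigenvector vanishing on an end block vanishes everywhere.

Now let $\varphi\ge0$ be continuous with compact support. Apply Eq.~(\ref{Ward}) with $X=\varphi(E_k)\psi_k\psi_k^\dagger$ and $G=\max(\log w_k,-a)$. Sum over $k$ and let $a\to\infty$, using monotone convergence. The result is
\be
 \Big\langle\sum_k\varphi(E_k)\Big\rangle
 =\Big\langle\sum_k\varphi(E_k)\,(w_k-u_k)\log w_k\Big\rangle .
\label{count}
\ee
The meaning of this identity is simple. The left-hand side grows as $n\rho$. On the right-hand side, the factor $u_k$ selects the states localized near the far end, for which $\log w_k\approx-2n\gamma$. The rest of this section makes that precise.

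Any nonnegative numbers $a_1,\dots,a_M$ with sum $T$ satisfy $\sum_ka_k|\log a_k|\le C(1+T^2)(1+\log M)$. We have $\sum_kw_k=\tr S$, $\sum_kc_k=W$ and $u_k\le Cc_k$. So the sums $\sum_kw_k|\log w_k|$ and $\sum_ku_k|\log c_k|$ have expectation $O(\log n)$.

Let $J'$ be the restriction of $J$ to the blocks $1,\dots,n-1$, and put
\be
 N_n(E)=B_0^\dagger\,(J'-E)^{-1}_{1,n-1}\,B_{n-1}^\dagger,
 \qquad
 Y_n(E)=B_{n-1}\,(J'-E)^{-1}_{n-1,n-1}\,B_{n-1}^\dagger .
\label{NY}
\ee
Neither matrix depends on $A_n$. Let $x_k$ be the unit vector along $\psi_k(n)$. If $E_k$ is not an eigenvalue of $J'$, the eigenvalue equation gives
\be
 \big[A_n-E_k-Y_n(E_k)\big]x_k=0,\qquad w_k=c_k\|N_n(E_k)x_k\|^2 .
\label{eigen}
\ee
We check below that this condition holds almost surely. Then Eq.~(\ref{count}) becomes
\be
 \Big\langle\sum_k\varphi(E_k)\Big\rangle
 =-2\Big\langle\sum_k\varphi(E_k)\,u_k\log\|N_n(E_k)x_k\|\Big\rangle+O(\log n).
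\label{count2}
\ee

\subsection{Averaging over the last block}

Write $A_n=A^\circ+t$ with $A^\circ$ traceless. The scalar $t$ is independent of everything else and has a bounded Gaussian density $\chi$. Since $dE_k/dt=c_k>0$, the levels $E_k$ almost surely avoid the spectrum of $J'$.

We change the integration variable from $t$ to $E_k$. By Eq.~(\ref{eigen}), a given energy $E$ is a level exactly when $-t$ is an eigenvalue of $A^\circ-E-Y_n(E)$. Denote the eigenpairs of this matrix by $(\lambda_j,y_j)$. For $F\ge0$ independent of $A_n$ and of the phase of its vector argument,
\be
 \Big\langle\sum_kc_kF(E_k,x_k)\Big\rangle_{A_n}
 =\int dE\,\Big\langle\sum_{j=1}^W\chi(-\lambda_j)F(E,y_j)\Big\rangle_{A^\circ}
 =\int dE\int dx\;\kappa_n(E,x)F(E,x).
\ee
Here $dx$ is the uniform measure on the unit sphere, and $\kappa_n$ is the mean density of eigenpairs of $A_n-E-Y_n(E)$ at eigenvalue zero. Weyl's integration formula gives
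\[
 \kappa_n(E,x)=C\int|\det A'|^\beta\,e^{-\tr(E+Y_n+A')^2/2}\,dA',
\]
where $A'$ runs over the Hermitian operators on $x^\perp$. The two expressions yield the bounds
\be
 \int\kappa_n\,dx\le W\sup\chi,
 \qquad
 \kappa_n\le C\big(1+|E|+\|Y_n\|\big)^{\beta W} .
\label{kappa}
\ee

The matrix $Y_n$ satisfies $Y_n=B_{n-1}(A_{n-1}-E-Y_{n-1})^{-1}B_{n-1}^\dagger$. Averaging over the trace of $A_{n-1}$ shows that the norm of the inverse exceeds $T$ with probability at most $C/T$. Consequently,
\be
 \sup_{n,E}\av{\log^2(1+\|Y_n(E)\|)}<\infty .
\label{Ybound}
\ee

Let $e$ be the top right singular vector of $N_n(E)$. Then $0\le\log\|N_n\|-\log\|N_nx\|\le-\log|e^\dagger x|$. Splitting the sphere at $|e^\dagger x|=\varepsilon$ and using the first bound in (\ref{kappa}), we find
\[
 -\int\kappa_n\log|e^\dagger x|\,dx\le C\log(1/\varepsilon)+C\sqrt\varepsilon\,\sup_x\kappa_n .
\]
Choose $\varepsilon=(2+\sup_x\kappa_n)^{-2}$. By Eqs.~(\ref{kappa}) and (\ref{Ybound}), the right-hand side has bounded expectation, uniformly in $n$ and on the support of $\varphi$. So $\|N_nx_k\|$ may be replaced by $\|N_n\|$ in Eq.~(\ref{count2}):
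\be
 \Big\langle\sum_k\varphi(E_k)\Big\rangle
 =-2\int\varphi(E)\av{m_n(E)\log\|N_n(E)\|}dE+O(\log n),
\label{count3}
\ee
where $m_n=\int\kappa_n\sum_iq_i|x_i|^2\,dx\le C$.

The Ward identity with $G=1$ gives
\[
 \int\varphi\av{m_n}dE=\av{\int\varphi\,d\nu_n}\to\int\varphi\,d\sigma .
\]
Since the funct$\!$ions $\av{m_n}$ are uniformly bounded, they converge to $\sigma$ against every integrable function. In Appendix~\ref{A:Lyapunov} we show that $n^{-1}\log\|N_n(E)\|\to-\gamma(E)$ in $L^1$ for each $E$, with $L^1$ norms bounded locally uniformly in $E$.

Divide Eq.~(\ref{count3}) by $n$ and let $n\to\infty$. We obtain
\be
 \int\varphi\,\rho\,dE=2\int\varphi\,\gamma\,\sigma\,dE .
\ee
The analytic functions $\rho$ and $\sigma$ are positive almost everywhere, so Eq.~(\ref{gamma}) follows. It can be written as $\ell\rho=2W\sigma$, and integration gives Eq.~(\ref{sumrule}). This proves Theorem~\ref{T:length}.

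\section{Thick wire: the sigma-model limit}
\label{S:thick}

Since $\ell\rho=2W\sigma$ almost everywhere, it suffices to find the asymptotics of $\sigma$. The second identity in (\ref{local}) allows us to do this without evaluating the oscillatory integral (\ref{Z}).

Define a signed measure $\mu$ by $\int\varphi\,d\mu=\av{\tr\varphi(H)_{01}B_0}$. By the Cauchy--Schwarz inequality,
\be
 \frac R\theta\left|\int\varphi\,d\mu\right|
 \le\frac R{\sqrt\theta}\left(\int\varphi^2d\rho\right)^{1/2}
 \le4\left(\frac1W\int\varphi^2d\rho\right)^{1/2},
\label{CS}
\ee
because $R^2W\le16\theta$ in both models. In particular, $\mu$ has exponential moments, and Eq.~(\ref{local}) extends to $\varphi=e^{itE}$. Thus $\mu=-\sigma'$, that is,
\be
 \sigma(E)=\mu\big((E,\infty)\big).
\label{tail}
\ee

We compute the moments in the original Gaussian variables. In each row of $H$ the variances add up to $v\,[1+O(1/W)]$, where $v=R^2/4$. By Wigner's count of closed paths, $\rho/W$ converges in the variable $x=E/R$ to the semicircle law $(2/\pi)\sqrt{1-x^2}\,dx$, together with all its moments \cite{BMP}.

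The same count applies to closed paths through a prescribed bond $(j,l)$ with $H_{jl}\ne0$. The leading paths traverse each edge of a rooted plane tree twice, so
\be
 \av{(H^{2k-1})_{jl}H_{lj}}=\frac\beta2\,v^{k-1}\left[C_k+O(1/W)\right]
\ee
uniformly in the bond, where $C_k$ is the Catalan number. Even powers of $H$ give zero. The factors $\beta/2$ add up to $\theta$ over the bonds crossing the cut. Hence, for every polynomial $\varphi$,
\be
 \frac R\theta\int\varphi(E/R)\,d\mu(E)\to\frac8\pi\int_{-1}^1\varphi(x)\,x\sqrt{1-x^2}\,dx .
\label{mulimit}
\ee

By Eq.~(\ref{CS}), this limit extends to indicators of half-lines, which can be approximated by polynomials in $L^2$ of the semicircle law. The same inequality, applied to short intervals and to the two tails, makes the convergence uniform in the endpoint. Equations (\ref{tail}) and (\ref{mulimit}) then give
\be
 \frac R\theta\,\sigma(Rx)\to\frac8{3\pi}\,(1-x^2)_+^{3/2}
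 \qquad\text{uniformly in }x\in\mathbb R .
\ee
The right-hand side equals $R\,\ell_0\rho_0/(2W\theta)$. This proves the first claim of Theorem~\ref{T:thick}. The second follows by integration and the semicircle law.

For $\beta=1,2$, the Wegner estimate of Ref.~\onlinecite{PSSS} states, in our normalization, that $\rho\le C\sqrt W$ with a universal constant $C$. In these two classes, for each $\varepsilon>0$ and large $W$, we thus also obtain the pointwise bound $\ell(E)\ge c_\varepsilon W^2$ for almost every $|E|\le(1-\varepsilon)R$.

\section{Other symmetry classes}
\label{S:classes}

The gamma law extends to the superconducting classes B/D and C. Take $\mathbb F=\mathbb R$ or $\mathbb H$, respectively. Let the $A_n$ be anti-Hermitian with weight $e^{-\tr A^\dagger A/2}$, keep the law of the $B_n$, and set $H_{n,n+1}=-B_n^\dagger$. The Hamiltonian is $iH$, with $H$ written as a complex matrix. Define $\nu$ by Eq.~(\ref{nu}) with $H_+$ replaced by $|H_+|=(H_+^\dagger H_+)^{1/2}$.

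The Householder reduction applies without change to an anti-Hermitian Gaussian $J$. So Lemma~\ref{L:measure} holds with $\tr J^\dagger J$ in place of $\tr J^2$. The matrix $X=f(|J|)$ is positive and commutes with $J$, and therefore Eqs.~(\ref{finite}), (\ref{calR}) and (\ref{Lfg}) hold as well.

The argument of Sec.~\ref{S:Poisson} then gives Eq.~(\ref{Laplace}) on $[0,\infty)$, with $\sigma=\av\nu$. In particular, the values of $\nu$ on disjoint sets are independent gamma variables. The explicit formula (\ref{intensity}) does not carry over, since its derivation used an odd function of energy.

\section{Summary}

For Gaussian band matrices and the orbital chain, rescaling the level widths changes the probability measure only through factors attached to the two ends of the wire. In all three Wigner--Dyson classes, this has the following consequences:
\begin{itemize}
\item The levels and widths of the half-infinite wire form a Poisson process at every $W$. This extends to all orders the cancellation contained in the ground state (\ref{Psi0}).
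\item The density of states and, at almost every energy, the localization length are given by logarithmic derivatives of the single-block integral (\ref{Z}).
\item As $W\to\infty$, the mean localization length in any macroscopic energy window agrees with the sigma-model, including the numerical constant.
\end{itemize}

We have not proved that $\ell(E)/\ell_0(E)\to1$ at individual energies. By Theorem~\ref{T:thick}, in the bulk this is equivalent to the pointwise convergence $\rho(E)/\rho_0(E)\to1$. The method also requires the equal variances assumed above, because the Gaussian part of the weight (\ref{measure}) must depend on $J$ only through its spectrum.

\appendix

\section{Green's function and the Lyapunov exponent}
\label{A:Lyapunov}

Fix a real $E$. The vector $(\psi(m),B_{m-1}\psi(m-1))$ is propagated by the matrices
\be
 T_m=\begin{pmatrix}(B_m^\dagger)^{-1}&0\\0&B_m\end{pmatrix}
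 \begin{pmatrix}E-A_m&-1\\1&0\end{pmatrix}.
\label{T}
\ee
They are independent and identically distributed, and they preserve the form $a^\dagger b'-b^\dagger a'$ on pairs of vectors $(a,b)$, $(a',b')$. The variables $\log\|T_m^{\pm1}\|$ have second moments bounded locally uniformly in $E$. The Lyapunov spectrum is thus symmetric about zero, and $\gamma$ is its smallest nonnegative member.

Let $\Phi_m$ be the matrix solution with $\Phi_0=0$ and $\Phi_1=(B_0^\dagger)^{-1}$. Solving the eigenvalue equation on the blocks $1,\dots,n-1$ gives $N_n\Phi_n=-1$ and
\be
 {\cal F}_n:=T_{n-1}\cdots T_1\begin{pmatrix}\Phi_1\\0\end{pmatrix}
 =\begin{pmatrix}1\\-Y_n\end{pmatrix}\Phi_n .
\ee
The smallest singular value $s_n$ of ${\cal F}_n$ therefore satisfies
\be
 \|N_n\|^{-1}\le s_n\le(1+\|Y_n\|)\,\|N_n\|^{-1}.
\ee
The variables $n^{-1}\log s_n$ are bounded in $L^2$, locally uniformly in $E$. In view of Eq.~(\ref{Ybound}), it remains to show that $n^{-1}\log s_n\to\gamma$ almost surely.

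We use the multiplicative ergodic theorem in the following form \cite{Kaimanovich}. Almost surely there is a positive matrix $\Theta$ such that $T_n\cdots T_1\Theta^{-n}$ and its inverse have norms $e^{o(n)}$. The logarithms of the eigenvalues of $\Theta$ are the Lyapunov exponents.

The min--max principle gives $\limsup n^{-1}\log s_n\le\gamma$. The opposite bound holds if the initial plane $\{(y,0)\}$ contains no nonzero exponentially decaying vector. Indeed, the plane then projects injectively onto the spectral subspace $\Theta\ge e^\gamma$.

To check this condition, consider the vectors that decay exponentially under the first factor of $T_1$ followed by $T_2,T_3,\dots$. They form a subspace $\cal V$ which is independent of $A_1$, and the conserved form vanishes on it. Write $A_1=A^\circ+t$ as before. The condition fails only if $((E-A^\circ-t)y,\,y)\in\cal V$ for some $y\ne0$.

For two such pairs $(t,y)$ and $(t',y')$, the vanishing of the form gives $(t-t')\,y^\dagger y'=0$. So at most $W$ values of $t$ are exceptional, and the condition holds almost surely.

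\section{Comparison with the sigma-model}
\label{A:sigma}

This Appendix is not used in the proofs. With the normalization $\Psi_0=1$ at $\lambda_B=\lambda_F=1$, the ground state (\ref{Psi0}) is
\[
 \Psi_0=p_FI_1(p_F)K_0(p_B)+p_BK_1(p_B)I_0(p_F).
\]
In the bulk of the wire, the connected retarded--advanced correlator is the flat integral of $\Psi_0^2$ \cite{IS}. At a closed end, one of the two factors is replaced by unity. With $p=4\sqrt\Omega$, the Wronskian identity gives
\be
 \int_1^\infty d\lambda_B\int_{-1}^1d\lambda_F\,\Psi_0
 =\frac{p^3}{16\Omega^2}\big[I_2(p)K_1(p)+I_1(p)K_2(p)\big]=\frac1\Omega .
\label{oneover}
\ee
In the notation of Ref.~\onlinecite{IS}, $\Omega=-i\omega\xi^2/4D$ and $\xi=2\pi\nu_1D$, where $D$ is the diffusion coefficient and $\nu_1$ is the density of states per unit length. Thus Eq.~(\ref{oneover}) equals $2i/(\pi\nu_1\xi\omega)$, which is purely imaginary.

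For a gamma process with constant density $\sigma$, the same normalized correlator is $2i/(\pi\sigma\omega)$. The two results agree if $\sigma=\nu_1\xi$. Since $\nu_1=\rho/W$, Theorem~\ref{T:length} turns this into $\ell=2\xi$.

For the band matrix, the classical diffusion coefficient is $D=(RW^2/6)\sqrt{1-E^2/R^2}$. Together with $\nu_1=\rho_0/W$, it gives $2\xi=\frac43W^2(1-E^2/R^2)$. This is the large-$W$ form of $\ell_0$ in Eq.~(\ref{l0}) at $\beta=2$.

\end{document}
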